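# Short Counters, Small Exponents, and the Space Needed to Estimate $L_p$ Norms of Data Streams for $p\le 2$

Claude

*Autonomous unpublished manuscript*

We study the storage needed to estimate $F_p=\|x\|_p^p$, for $0<p\le2$, up to a factor $(1\pm\epsilon)$ with failure probability $\delta\le1/3$. The vector $x\in\mathbb Z^n$ is given by a stream of signed updates whose absolute values sum to at most $W\ge n$. Let $D=\epsilon^{-2}\log(1/\delta)$, assume $D\le n$, and put

$$B=D\left(\log\frac{2W}{D}+\frac1p\log\frac{2n}{D}\right).$$

We prove the following, with constants that do not depend on $p$.

—$O(B)$ bits suffice, random bits included. For fixed $p<2$ this replaces the bound $O(D\log W)$ of [Kane et al. 2010a] by $O(D\log(2W/D))$, which is asymptotically smaller when $D=W^{1-o(1)}$. For constant $\delta$ the algorithm is an efficient linear sketch. For general $\delta$ it is non-linear and uses exhaustive search.

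—$\Omega(B)$ bits are necessary for every one-pass algorithm, provided that $\epsilon$ is below an absolute constant and $p\ge1/\log(2W/D)$.

—In particular, for $W=n^{O(1)}$, small constant $\epsilon$ and constant $\delta$, the complexity is $\Theta(p^{-1}\log n)$ for all $p\in[2/\log n,2]$. It thus reaches $\log^2n$, although $F_0$ and $F_1$ both need only nearly logarithmic space.

Additional Key Words and Phrases: sketching, data streams, norms, frequency moments, lower bounds

## 1. INTRODUCTION

The standard way to estimate an $l_p$ norm in small space, introduced in [Indyk 2006], is to keep inner products of the input with vectors of $p$-stable random variables. About $D=\epsilon^{-2}\log(1/\delta)$ such counters determine $\|x\|_p^p$. If the updates have total absolute value $W$, each counter is about $\log W+p^{-1}\log n$ bits long. The second term appears because the largest of $n$ stable variables is about $n^{1/p}$ times a typical one.

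In this paper we determine how much of this length is needed. We show that both $W$ and $n$ can be divided by $D$. We then show that nothing more can be saved, not even the factor $1/p$, as long as $p\ge1/\log(2W/D)$ and $\epsilon$ is below an absolute constant.

**Stream computation.** A stream $S$ is a sequence of pairs $(i,a)$ with $i\in[n]$ and $a\in\mathbb Z$. It defines the vector $x$ with $x_i=\sum_{(i,a)\in S}a$. Its *weight* is $\sum_{(i,a)\in S}|a|$, which we assume is at most $W$. For $m$ updates of magnitude at most $M$ one can take $W=mM$. We wish to approximate $L_p(S)=\|x\|_p$ or $F_p=\|x\|_p^p$. Accuracy $\epsilon$ for the norm is equivalent to accuracy $\Theta(p\epsilon)$ for the moment, and we state our theorems for the moment.

The case $p=2$ was solved in [Alon et al. 1996], and a restricted form of the case $p=1$ in [Feigenbaum et al. 1999]. The main theorem of [Indyk 2006] covers every fixed $p\in(0,2]$. With its random bits counted, it uses $O(D\log W\log n)$ bits when $1/\epsilon$ and $1/\delta$ are polynomial in $n$. Kane, Nelson and Woodruff [2010a] reduced this to $O(D\log W)$, which is the best published bound we know of for $p<2$. Later work lowered the update time within the same space [Kane et al. 2011; Kacham et al. 2023]. The factor $\log(1/\delta)$ was shown to be necessary, for $n$ large enough, in [Jayram and Woodruff 2013].

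For fixed $p$ and $\delta$, and $D\le n^{1-\Omega(1)}$, the bound of [Kane et al. 2010a] is optimal. We address two questions that remain outside this range.

**High accuracy.** The lower bound of [Kane et al. 2010a] has the leading term $\epsilon^{-2}\log(\epsilon^2W)$, while their algorithm uses $\epsilon^{-2}\log W$ bits. This gap is pointed out in [Kane et al. 2011, Section 1.1]. For $p=2$ and insertion-only streams, Braverman and Zamir [2025] showed that the smaller expression is the correct one; see [Swartworth et al. 2026] for the dependence on $\delta$ in that setting.

Theorems 1 and 2 attain the smaller expression for every fixed $p\in(0,2]$, with deletions. Theorem 2 also brings $\log(1/\delta)$ inside the logarithm, which independent repetition does not do. For example, take $p=1$, $W=n$ and $D=n/\log n$. The earlier bound is $O(n)$ bits, no better than storing $x$. The true complexity is $\Theta(n\log\log n/\log n)$.

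Our sketch consists of two CountSketch tables [Charikar et al. 2002]. One holds $x$. The other holds $x$ scaled by heavy-tailed multipliers, as in [Li 2007; Andoni et al. 2011]. Several other ideas are also borrowed:

—We write $|z|^p$ as an integral of the functions $1-\cos tz$ and estimate each frequency separately, following [Wang 2025].

—Each frequency is decoded by a log-cosine estimator as in [Kane et al. 2010a]. Here it behaves like linear counting [Whang et al. 1990].

—We save space by using buckets of variable length, as in [Braverman and Zamir 2025].

Our multipliers are powers of two, and the formula that recovers $F_p$ from them is exact. Hence the counters are integers, and none of them needs an extra $\log(1/\epsilon)$ bits of precision.

**Small exponents.** The bounds quoted above treat $p$ as a constant. Since $F_0$ can be estimated with $O(\log n\log\log W)$ bits for constant $\epsilon,\delta$ [Kane et al. 2010b], one might expect the factor $1/p$ to be an artifact of stable distributions. Theorem 3 shows that it is inherent. We are not aware of an earlier lower bound for $F_p$ that grows as $p$ decreases.

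The closest result is the lower bound for $F_0$ of [Woodruff and Yang 2019], which also gains a factor by cutting the stream into many parts. Our proof further uses geometrically growing levels [Kane et al. 2010a], an entropy direct sum [Bar-Yossef et al. 2004], and reconstruction from noisy subset sums [Dinur and Nissim 2003]. The main observation is that $2^{\Theta(1/p)}$ phases of small updates change $|x_i|^p$ by only a constant, and yet force the algorithm to remember $\Omega(1/p)$ bits about $x_i$.

## 2. PRELIMINARIES

**An integral representation.** For $0<p<2$ let $\kappa_p=p\int_0^\infty(1-\cos t)\,t^{-1-p}\,dt$. The range $t\le1$ contributes $\Theta(p/(2-p))$ and the range $t\ge1$ contributes $\Theta(1)$. Hence $\kappa_p=\Theta(1/(2-p))$. By a change of variable,

$$\kappa_p|z|^p=p\int_0^\infty(1-\cos tz)\,t^{-1-p}\,dt. \tag{1}$$

**Pseudorandomness.** The first fact is a weak form of Lemma 4.1 of [Gopalan et al. 2018]. The second is amplification by walks on expanders.

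FACT 1. *There is an absolute constant $C_1$ such that the following holds for every integer $r\ge1$. If $Y_1,\dots,Y_n$ are $C_1r$-wise independent, take values in the complex unit disk, and satisfy $\sum_i\mathrm{Var}(Y_i)\le\sigma^2$, then*

$$\Big|E\prod_iY_i-\prod_iEY_i\Big|\le(C_1\sigma^2)^r.$$

FACT 2 [Ajtai et al. 1987; Impagliazzo and Zuckerman 1989]. *From $O(s+\log(1/\delta))$ random bits one can generate $O(\log(1/\delta))$ strings in $\{0,1\}^s$ so that any fixed set of density at least $0.9$ contains more than half of them with probability at least $1-\delta$. The strings can be listed in space $O(s+\log(1/\delta))$.*

**Frequent items.**

FACT 3 [Misra and Gries 1982]. *Let $K\geq1$ be an integer. For a stream of positive updates of weight at most $W$, one can deterministically maintain a non-negative integer vector with at most $K$ non-zero entries that underestimates every coordinate by at most $W/K$. This vector is the whole state of the algorithm.*

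**Other assumptions and notation.** Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We assume $2\le n\le W$, $\epsilon\le1/2$ and $\delta\le1/3$; Section 5 comments on $n>W$. All implicit constants are absolute unless stated otherwise.

An integer $z$ is stored in a self-delimiting code of length $O(\log(2+|z|))$. By concavity, $K$ integers whose absolute values sum to at most $W$ take $O(K\log(2+W/K))$ bits.

## 3. APPROXIMATION OF THE $L_p$ NORM WITH SHORT COUNTERS

We begin with constant failure probability. We first analyze an algorithm that assumes $p<2$, fully independent random variables, and exact real arithmetic at query time. We then bound the length of its counters and remove these assumptions.

**An ideal algorithm.** Let $d=\Theta(1/\epsilon^2)$ be a power of two, with a large enough implicit constant. Let $c_0\in(0,1)$ be a small constant, fixed in Lemma 2.

(1) For each $i$, choose independently a uniform bucket $h(i)\in[d]$, a uniform sign $s_i$, and an integer $J_i\ge0$ with $\Pr[J_i\ge j]=2^{-pj}$.

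(2) Keep two tables $C^0,C^1\in\mathbb Z^d$, initially zero. On a pair $(i,a)$, add $s_ia$ to $C^0_{h(i)}$ and $2^{J_i}s_ia$ to $C^1_{h(i)}$.

(3) At query time, let $f(z)=-d\ln(1-\min(z/d,1/2))$. For $e=0,1$ define

$$\hat\Phi_e(t)=f\Big(\sum_{b\in[d]}(1-\cos tC^e_b)\Big),$$

and put

$$Z(\theta)=\int_0^\theta\hat\Phi_0(t)\,p\Big(\frac\theta t\Big)^p\frac{dt}t+\frac1{1-2^{-p}}\int_\theta^{2\theta}\hat\Phi_1(t)\,p\Big(\frac\theta t\Big)^p\frac{dt}t. \tag{2}$$

(4) Scan the integers $j$ from $\lfloor-\log(\kappa_pnW^p)\rfloor$ up to $\lceil\log(d/\kappa_p)\rceil$. At the first $j$ with $Z(2^{j/p})\ge c_0d/4$, return $Z(2^{j/p})/(2^j\kappa_p)$. If there is no such $j$, return 0.

Let $G=\kappa_pF_p$. The functions $\hat\Phi_e$ estimate

$$\Phi_0(t)=\sum_i(1-\cos tx_i),\qquad \Phi_1(t)=\sum_iE\big[1-\cos(t2^{J_i}x_i)\big].$$

CLAIM 1. *If $\hat\Phi_0,\hat\Phi_1$ are replaced by $\Phi_0,\Phi_1$, the right side of (2) equals $\theta^pG$. Moreover, $\Phi_e(t)=O(t^pG)$ for $e=0,1$.*

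PROOF. By (1), $\theta^pG=\int_0^\infty\Phi_0(t)\,p(\theta/t)^p\,dt/t$. The interval $[2^j\theta,2^{j+1}\theta]$ contributes

$$\int_\theta^{2\theta}2^{-pj}\Phi_0(2^jt)\,p(\theta/t)^p\,dt/t .$$

The first statement follows, because $\sum_{j\ge0}2^{-pj}\Phi_0(2^jt)=\Phi_1(t)/(1-2^{-p})$.

Both $u=1$ and $u=2^{J_i}$ satisfy $\Pr[u>y]\le y^{-p}$ for all $y>0$. Hence

$$E[1-\cos uz]\le2E\min(1,u^2z^2)=4\int_0^1y\Pr[u|z|>y]\,dy\le\frac{4|z|^p}{2-p}.$$

Summing over $z=tx_i$ gives the second statement. □

The next lemma shows that the first table has small *relative* error, however small $\Phi_0(t)$ is. For this reason large coordinates need no separate treatment.

LEMMA 1. *There is a constant $c>0$ such that, for every $t>0$:*

—*if $\Phi_0(t)\le cd$, then $E(\hat\Phi_0(t)-\Phi_0(t))^2=O(\Phi_0(t)^2/d)$;*

—*if $\Phi_1(t)\le cd$, then $E(\hat\Phi_1(t)-\Phi_1(t))^2=O(\Phi_1(t))$.*

PROOF. Fix $e$ and $t$ and omit them from the notation. Let $y_i=s_ix_i$ if $e=0$, and $y_i=2^{J_i}s_ix_i$ if $e=1$. Put $g_i=1-\cos ty_i$ and $v_i=Eg_i\in[0,2]$, so that $\Phi=\sum_iv_i$. Also put

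$$v_i'=E[1-\cos2ty_i]=4v_i-2Eg_i^2 .$$

Let $A_b=\cos tC_b$. The $y_i$ are independent and symmetric, so for $b\ne b'$ the product formula for cosines gives

$$EA_b=P:=\prod_i\Big(1-\frac{v_i}d\Big),\qquad EA_bA_{b'}=Q:=\prod_i\Big(1-\frac{2v_i}d\Big),$$

$$EA_b^2=\frac12+\frac12\prod_i\Big(1-\frac{v_i'}d\Big).$$

Therefore

$$E\Big(\sum_bA_b-dP\Big)^2=d(EA_1^2-Q)-d^2(P^2-Q).$$

For $a_i\in[0,1]$ we have $1-\sum a_i\le\prod(1-a_i)\le1-\sum a_i+(\sum a_i)^2/2$. This yields $Q\ge1-2\Phi/d$ and

$$d(EA_1^2-Q)\le\sum_iEg_i^2+4\Phi^2/d.$$

Expanding $P^2=\prod_i\big((1-2v_i/d)+v_i^2/d^2\big)$ and using $\sum v_i^2\le2\Phi$, we get

$$d^2(P^2-Q)\ge Q\sum_iv_i^2\ge\sum_iv_i^2-4\Phi^2/d.$$

Together,

$$E\Big(\sum_bA_b-dP\Big)^2\le\sum_i\mathrm{Var}(g_i)+O(\Phi^2/d). \tag{3}$$

The function $f$ is 2-Lipschitz, and $\hat\Phi=f(d-\sum_bA_b)$. Since $d-dP\le\Phi\le d/2$, we have

$$f(d-dP)=-d\sum_i\ln(1-v_i/d)\in[\Phi,\ \Phi+2\Phi/d].$$

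Thus $E(\hat\Phi-\Phi)^2=O(\sum_i\mathrm{Var}(g_i)+\Phi^2/d)$. For $e=0$ every $g_i$ is constant. For $e=1$ we use $\mathrm{Var}(g_i)\le2v_i$. □

LEMMA 2. *For a small enough constant $c_0$, if $\lambda=\theta^pG\le c_0d$, then $E|Z(\theta)-\lambda|=O(\sqrt\lambda)$.*

PROOF. By Claim 1, $\Phi_e(t)=O(\lambda)$ for $t\le2\theta$, so Lemma 1 applies to all such $t$. The first integral in (2) therefore has expected error $O(\lambda/\sqrt d)=O(\sqrt\lambda)$. The second term averages $\hat\Phi_1$ against a probability measure on $[\theta,2\theta]$, so its expected error is also $O(\sqrt\lambda)$. □

LEMMA 3. *The ideal algorithm returns $(1\pm\epsilon/2)F_p$ with probability at least $0.99$.*

PROOF. If $x=0$, it returns 0. Otherwise $1\le F_p\le nW^p$. So the numbers $\lambda_j=2^jG$ start at most 1 and end at least $d$. Let $j^*$ be the last index with $\lambda_j\le c_0d$. Summing a geometric series gives

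$$E\sum_{j\le j^*}|Z(2^{j/p})-\lambda_j|=O(\sqrt d). \tag{4}$$

With probability $0.99$ all these errors are $O(\sqrt d)$, which is less than $c_0d/8$. Since $\lambda_{j^*}>c_0d/2$, the scan then stops at some $j\le j^*$. That $j$ has $\lambda_j\ge c_0d/8$, so the relative error is $O(1/\sqrt d)$. □

**Length of the counters.**

LEMMA 4. *Suppose the stream has weight $W'$ and touches $n'$ coordinates. With probability at least $0.99$, the two tables at all times occupy*

$$O\big(d\log(2+W'/d)+(d/p)\log(2+n'/d)\big)\ \text{ bits.}$$

PROOF. Let $W_b$ be the weight sent to bucket $b$. Let $J(b)$ be the largest $J_i$ of a touched coordinate in that bucket, or 0 if there is none. At all times $|C_b^0|\le W_b$ and $|C_b^1|\le2^{J(b)}W_b$. So the tables take $O(d\log(2+W'/d)+\sum_bJ(b))$ bits.

Put $J^*=\lceil p^{-1}\log(2+n'/d)\rceil$. Then

$$\sum_bJ(b)\le dJ^*+\sum_{i\text{ touched}}\max(J_i-J^*,0).$$

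The last sum has expectation $n'2^{-pJ^*}/(2^p-1)=O(d/p)$. Markov's inequality finishes the proof. □

**Randomness reduction.** Independence between different coordinates was used only to prove (3).

LEMMA 5. *For small enough $c$, inequality (3) holds when the triples $(h(i),s_i,J_i)$ are only $C_1(\log d+2)$-wise independent.*

PROOF. The left side of (3) is determined by the expectations of $\cos tC_b$, $\cos2tC_b$ and $\cos t(C_b\pm C_{b'})$. If each of these changes by at most $\eta$, the left side changes by at most $3d^2\eta$.

Each of these cosines is the real part of a product $\prod_iY_i$. Here $Y_i$ is a function of the $i$th triple, $|Y_i|=1$, and

$$\mathrm{Var}(Y_i)\le E|Y_i-1|^2\le8v_i/d.$$

Take $c\le1/(16C_1)$. Fact 1 gives

$$\eta\le(8C_1\Phi/d)^{\log d+2}\le(8C_1\Phi/d)^2/d.$$

Hence $3d^2\eta=O(\Phi^2/d)$. □

**Bounded precision.** Let $w=\log W+p^{-1}\log(n/\epsilon)$. We check that numbers of $O(w)$ bits suffice outside the tables.

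First, changing $p$ by at most $\epsilon/(10\ln W)$ changes $F_p$ by a factor within $e^{\pm\epsilon/10}$. So, decreasing $p$ by at most a factor of two, we may assume that it has $O(w)$ bits and that $p\le2-\epsilon/(20\ln W)$. This also takes care of $p=2$. The scan now has $O(w)$ steps, and every $\theta$ in it satisfies $|\log\theta|=O(w)$.

Second, $J_i$ can be generated as $\lfloor p^{-1}\log(1/U_i)\rfloor$ with $U_i$ uniform in $(0,1)$. We use only the first $q=O(\log(n/p))$ bits of $U_i$, and we cap the result at $O(p^{-1}\log n)$. These bits, together with $h(i)$ and $s_i$, are read from the value at $i$ of a random polynomial of degree $O(\log d)$ over a binary field of size $2^{O(w)}$.

For the analysis, extend each $U_i$ by independent random bits. The resulting ideal triples satisfy the hypothesis of Lemma 5. Only $O(q/p)$ of the $2^q$ dyadic cells contain or adjoin a threshold $2^{-pj}$. So, with suitable constants, all computed $J_i$ equal the ideal ones with probability at least $0.99$.

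Third, we must evaluate (2). Let $t_0=\min(\theta,1/W)/d$. For $t\le t_0$ we have

$$\hat\Phi_0(t)=(1\pm O(1/d))\,\frac{t^2}2\sum_b(C_b^0)^2 .$$

We integrate this quadratic in closed form, which causes an error of $O(Z(\theta)/d)$.

In the variable $\ln t$, the remaining range has length $O(w)$. When $\lambda\le c_0d$, Claim 1 and Lemma 1 show that the integrand has second moment $O(d^2)$ at each point. Averaging it over $w^4d^2$ pairwise independent uniform points therefore has expected error $O(1/w)$. The integrand is $2^{O(w)}$-Lipschitz, so $O(w)$-bit points and arithmetic suffice.

In total these errors add $O(1)$ to (4), so the proof of Lemma 3 still applies. We have proved the following.

THEOREM 1. *For every $p\in(0,2]$ there is a linear sketch with the following properties.*

—*Its random seed and its work space take $O(w\log(1/\epsilon))$ bits. Updates and queries take time polynomial in $w/\epsilon$.*

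—*Fix a stream of weight $W'\le W$ that touches $n'$ coordinates. With probability at least $0.95$, the output is $(1\pm\epsilon)F_p$ and the tables at all times occupy*

$$O\Big(\epsilon^{-2}\big(\log(2+\epsilon^2W')+p^{-1}\log(2+\epsilon^2n')\big)\Big)\ \text{ bits.}$$

### 3.1 Small failure probability

Recall that $D=\epsilon^{-2}\log(1/\delta)\le n$, and put $\mu=W/D\ge1$. Repeating Theorem 1 would leave $\epsilon^2W$ inside the logarithm, where we want $\mu$. We therefore run each repetition on a sample of the coordinates. A deterministic approximation of $x$ keeps the sampling error small.

**Sparse vectors.** There are $N=2^{O(D\log2\mu)}$ integer vectors with at most $D$ non-zero entries and $l_1$ norm at most $W$. Choose a prime $q$ between $4nWN/\delta$ and $8nWN/\delta$, and a uniform $\zeta\in\mathbb Z_q$. Maintain the fingerprint $\sum_ix_i\zeta^i\bmod q$. It takes $O(D\log2\mu)$ bits.

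At query time, search the $N$ vectors for one with the same fingerprint. If one is found, output its moment. A vector other than $x$ matches with probability at most $nN/q\le\delta/2$. It remains to handle vectors with more than $D$ non-zero entries, and for these $F_p>D$.

**A deterministic approximation.** Apply Fact 3 with $K=\lceil D\rceil$ to the positive and the negative updates separately, and subtract the results. This gives $\tilde x$ with $\|x-\tilde x\|_\infty\le\mu$. If the indices are stored as gaps in sorted order, the space is $O(D\log2\mu)$.

Put $z_i=\max(|\tilde x_i|-\mu,0)$ and $e_i=|x_i|^p-z_i^p$.

CLAIM 2. $\sum_ie_i^2\le16\mu^{2p}F_p$.

PROOF. We have $0\le z_i\le|x_i|\le z_i+2\mu$. If $p\le1$, then $0\le e_i\le\min(|x_i|^p,(2\mu)^p)$. If $p>1$, then $0\le e_i\le4\mu|x_i|^{p-1}$, and $|x_i|^{2p-2}\le|x_i|^p$ because $x_i$ is an integer. In both cases $e_i^2\le16\mu^{2p}|x_i|^p$. □

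**One repetition.** For a large constant $C_2$, let $\rho$ be the least power of two that is at least $\min(1,C_2\mu^{2p}/\log(1/\delta))$. Choose $I\subseteq[n]$ by pairwise independent sampling at rate $\rho$.

Run Theorem 1, with accuracy $\epsilon/200$, on the updates to $I$. Let $\hat F_I$ be its estimate of $F_I=\sum_{i\in I}|x_i|^p$. The repetition outputs

$$\sum_iz_i^p+\frac1\rho\Big(\hat F_I-\sum_{i\in I}z_i^p\Big).$$

Its tables are given a fixed budget of $O(B/\log(1/\delta))$ bits. If they exceed it, the repetition is abandoned and outputs 0.

LEMMA 6. *If $F_p>D$, a repetition outputs $(1\pm\epsilon)F_p$ with probability at least $0.9$.*

PROOF. By Markov's inequality, with probability $0.97$ three things hold: $|I|\le100\rho n$, the sampled stream has weight at most $100\rho W$, and $F_I\le100\rho F_p$. By the choice of $\rho$,

$$\epsilon^2\rho W=O(\mu^5),\qquad\epsilon^2\rho n=O(\mu^{2p}n/D).$$

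So the size bound of Theorem 1 is $O(\epsilon^{-2}(\log2\mu+p^{-1}\log(2n/D)))$, which is within the budget.

The error of the output is

$$\frac{\hat F_I-F_I}\rho+\Big(\frac1\rho\sum_{i\in I}e_i-\sum_ie_i\Big).$$

When Theorem 1 succeeds, the first term is at most $\epsilon F_p/2$ in absolute value. The second term vanishes if $\rho=1$. Otherwise it has mean zero and, by Claim 2, variance at most

$$16\mu^{2p}F_p/\rho\le16\epsilon^2DF_p/C_2\le16\epsilon^2F_p^2/C_2.$$

So its absolute value is at most $\epsilon F_p/4$ with probability $0.99$. This leaves $\epsilon F_p/4$ for rounding. The failure probabilities sum to at most $0.09$. □

We run $O(\log(1/\delta))$ repetitions and return their median. Their seeds come from Fact 2, with failure probability $\delta/2$; see [Błasiok 2018] for a similar use of expanders. Seeds and outputs are recomputed when needed, so all repetitions share one work space.

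It remains to bound the size of that work space and of one seed. We have $1/\epsilon\le\sqrt D\le\sqrt n$, and $\log y\le\log(2D)\log(2y/D)$ for $y\ge D$. Therefore

$$w\log(1/\epsilon)=O(B\log^2(2D)/D)=O(B).$$

THEOREM 2. *Let $p\in(0,2]$ and $D=\epsilon^{-2}\log(1/\delta)\le n\le W$. There is a one-pass algorithm that, on streams of weight at most $W$, estimates $F_p$ up to a factor $(1\pm\epsilon)$ with probability at least $1-\delta$. Including its random bits, it uses*

$$O\left(D\Big(\log\frac{2W}D+\frac1p\log\frac{2n}D\Big)\right)\ \text{ bits.}$$

## 4. A MATCHING LOWER BOUND

In this section the algorithm may read a random string for free and may toss fresh coins. Only the memory it keeps between updates is counted.

THEOREM 3. *There is an absolute constant $\epsilon_0>0$ such that the following holds. Let $\epsilon\le\epsilon_0$, $\delta\le1/3$, $D=\epsilon^{-2}\log(1/\delta)\le n\le W$, and $1/\log(2W/D)\le p\le2$. Every one-pass algorithm that estimates $F_p$ up to a factor $(1\pm\epsilon)$ with probability at least $1-\delta$, on streams of at most $W$ updates of value $\pm1$, uses*

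$$\Omega\left(D\Big(\log\frac{2W}D+\frac1p\log\frac{2n}D\Big)\right)\ \text{ bits.}$$

The hard stream consists of many phases of random increments, followed by a phase that plants hidden bits. A correct algorithm lets us recover most of these bits. An algorithm with little memory leaves the sums of the increments so uncertain that a typical bit stays hidden. We use one lemma for each half of the argument.

The first lemma uses the block argument of [Montgomery-Smith 1990].

LEMMA 7. *Let $h\ge10r$, with $h$ and $r$ positive integers. Let $\alpha,\alpha'\in\mathbb R^h$ have all entries of absolute value at least $\gamma>0$, and opposite signs in at least $h/10$ places. Then for any reals $\beta,\beta'$ and uniform $v\in\{0,1\}^h$,*

$$\Pr\Big[\,|(\beta+\alpha\cdot v)-(\beta'+\alpha'\cdot v)|\ge\gamma\sqrt{hr/80}\,\Big]\ge11^{-r}/2.$$

PROOF. The difference is a constant plus a sum of independent random signs with coefficients $(\alpha_g-\alpha'_g)/2$. By symmetry we may assume that the constant is non-negative.

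Among the coefficients of absolute value at least $\gamma$, choose $r$ disjoint blocks of size at least $h/(20r)$. A block sum with variance $\sigma^2$ has fourth moment at most $3\sigma^4$. By the Paley–Zygmund inequality and symmetry, it is at least $\sigma/2$ with probability at least $3/32>1/11$.

The remaining terms have a non-negative sum with probability at least $1/2$. These $r+1$ events are independent. When all of them occur, the difference is at least $(r/2)\gamma\sqrt{h/(20r)}$. □

LEMMA 8. *Let $\tau\ge2$ be an integer and $k=\tau^{12}$. Let $X_1,\dots,X_k$ be independent with values in $\{0,\dots,\tau-1\}$. Suppose that at least $k/2$ of them take no value with probability above $1/2$. Let $\xi$ be independent of them and uniform in $[\tau^2]$, and put $Y=\sum_jX_j-\xi$. Then $Y$ and $Y-\tau^4$ are within total variation distance $4/\tau$.*

PROOF. Each of those $k/2$ variables has two values of probability at least $1/(2\tau)$ each. For at least $k/(2\tau)$ of them the two values have the same difference $\Delta$, where $1\le\Delta<\tau$.

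View each of the latter variables as a mixture that, with probability $1/\tau$, chooses between its two values by a fair coin. Let $N$ be the number of variables that use their coin. By Chebyshev's inequality, $N\ge\tau^{10}/4$ except with probability $8\tau^{-10}\le1/\tau$.

Condition on everything but these coins and $\xi$. Then $Y$ is a constant plus $\Delta\cdot\mathrm{Bin}(N,1/2)-\xi$. Write $\tau^4=q\Delta+q'$ with $0\le q'<\tau$.

A unit shift moves the binomial law by its largest point mass, which is at most $1/\sqrt N$. So the shift by $q\Delta$ costs at most $\tau^4/\sqrt N\le2/\tau$. The shift by $q'$ moves the law of $\xi$ by at most $1/\tau$. □

PROOF OF THEOREM 3.

**Parameters.** By taking the median of $O(1)$ copies, we may assume that the algorithm fails with probability at most $\delta'=\min(\delta,2^{-20})$. Let $r=\lfloor\log(1/\delta')/8\rfloor$. Then $r=\Theta(\log(1/\delta))$ and

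$$11^{-r}/2>200\delta'. \tag{5}$$

Put $\gamma=1/150$ and $\Gamma=2^{239}$. Let $d$ be the largest even integer not exceeding $c_1D$. Choosing first $c_1$ and then $\epsilon_0$ to be small enough absolute constants, we obtain

$$d\ge20r,\qquad \gamma\sqrt{dr/160}>2\epsilon\Gamma d,\qquad \log(n/d)\ge800. \tag{6}$$

Set

$$\ell=8+\lfloor1/(100p)\rfloor,\qquad\tau=2^\ell,\qquad k=\tau^{12}.$$

Then $1/100\le p\ell\le17$. The assumption on $p$ gives $1/p\le\log(W/d)$, and hence $\tau^{50}\le W/d$.

We use vectors $f_{a,g}\in\mathbb Z^n$, indexed by a *level* $a\in[A]$ and a *group* $g\in[d]$. There are two constructions.

—(I) Take $A=\lfloor\frac12\log(n/d)\rfloor$. Let the $f_{a,g}$ be indicator vectors of disjoint sets of size $2^{a-1}$. Put $\omega_a=2^{a-1}$.

—(II) Take $A=\lfloor\log(W/d)/(28\ell)\rfloor$. Let $f_{a,g}$ be $\tau^{14(a-1)}$ times the $g$th unit vector. Put $\omega_a=\tau^{14p(a-1)}$.

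In both cases $A\ge1$, the vectors fit in dimension $n$, and $\sum_{a,g}\|f_{a,g}\|_1\le\sqrt{Wd}$.

We show that, for either construction, the memory size $s$ exceeds $Ad\ell/800$. Construction (I) then gives $s=\Omega((D/p)\log(2n/D))$, and (II) gives $s=\Omega(D\log(2W/D))$. Together these prove the theorem. So suppose that $s\le Ad\ell/800$.

**The stream.** For $j=1,\dots,k$, phase $j$ adds $\sum_{a,g}X_{j,a,g}f_{a,g}$ by unit updates in a fixed order. All $X_{j,a,g}$ are independent and uniform in $\{0,\dots,\tau-1\}$. Let $V_{a,g}=\sum_jX_{j,a,g}$, so that $V_{a,g}<\tau^{13}$.

Independently and uniformly, choose a level $a$, a permutation $\pi$ of $[d]$, and an integer $h\in(d/2,d]$. Let $K=\{\pi(1),\dots,\pi(h)\}$ and $g^*=\pi(h)$. For each $g\in K$ choose independent uniform $\xi_g\in[\tau^2]$ and $b_g\in\{0,1\}$, and put

$$Y_g=V_{a,g}-\xi_g-b_g\tau^4.$$

The last phase depends on a *probe* $v\in\{0,1\}^K$. It subtracts

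$$\sum_{a'>a}\sum_{g\in[d]}V_{a',g}f_{a',g}+\sum_{g\in K}(Y_g+v_g\tau^4)f_{a,g}.$$

The whole stream has weight at most $\tau^{14}\sqrt{Wd}\le W$.

At the end, the levels above $a$ are cancelled. For $g\in K$, the vector $f_{a,g}$ has coefficient $\xi_g+(b_g-v_g)\tau^4$. The contribution of this group to $F_p/\omega_a$ is

$$|\xi_g+\eta_g+(b_g-v_g)\tau^4|^p.$$

Here $\eta_g=0$ in construction (I), and $\eta_g=\sum_{a'<a}V_{a',g}\tau^{-14(a-a')}\in[0,1]$ in construction (II). No other contribution depends on $v$. Hence

$$F_p/\omega_a=\beta+\alpha\cdot v,$$

where $\beta$ and $\alpha$ do not depend on $v$.

The contribution of $g$ is at most $\tau^{2.5p}$ if $v_g=b_g$, and at least $\tau^{3.5p}$ otherwise. The difference is at least $\tau^p-1\ge p\ell\ln2\ge\gamma$. So $\alpha_g\ge\gamma$ if $b_g=0$, and $\alpha_g\le-\gamma$ if $b_g=1$.

Finally, all coefficients are at most $\tau^{13}$ in absolute value. In both constructions this gives

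$$F_p/\omega_a\le2d\tau^{14p}\le\Gamma d. \tag{7}$$

**Most bits can be recovered.** Let $R$ be all the randomness of the algorithm, with a separate tape of fresh coins for each phase. Let $M_j$ be its memory after phase $j$.

Consider a decoder that is given

$$R,\quad M_k,\quad a,\quad K,\quad (V_{a',g})_{a'>a,\ g\in[d]},\quad (Y_g)_{g\in K}. \tag{8}$$

It can simulate the last phase for every probe $v$. Let $\varphi(v)$ be the resulting output divided by $\omega_a$.

Call a pair $(\beta',\alpha')$ *consistent* if all $|\alpha'_g|\ge\gamma$ and

$$|\varphi(v)-\beta'-\alpha'\cdot v|\le\epsilon\Gamma d$$

for at least a $1-100\delta'$ fraction of the probes. The decoder picks any consistent pair and guesses $b_g=1$ exactly when $\alpha'_g<0$. If there is no consistent pair, it guesses arbitrarily.

By (7) and Markov's inequality, the true pair $(\beta,\alpha)$ is consistent with probability at least $0.99$. Two consistent pairs define functions that differ by more than $2\epsilon\Gamma d$ on at most a $200\delta'$ fraction of the probes. By Lemma 7, (5) and (6), their signs differ in fewer than $h/10$ places.

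Given $K$, the group $g^*$ is uniform in $K$ and independent of (8) and of the bits $b_g$. So the decoder guesses $b_{g^*}$ correctly with probability at least $0.99\cdot0.9>0.89$.

**A typical bit is hidden.** Let $\Pi=(R,M_1,\dots,M_k)$, and let $X_j$ be the array of increments in phase $j$. The state $M_j$ is a function of $R$, $M_{j-1}$ and $X_j$. So fixing $\Pi$ imposes a separate condition on each $X_j$, and the arrays remain independent given $\Pi$.

Also, $X_j$ is independent of $(R,M_{j-1})$. Writing $H$ for entropy, we get

$$H(X_j\mid\Pi)=H(X_j\mid R,M_{j-1},M_j)\ge Ad\ell-s.$$

Expand the left side by the chain rule. Take the levels in decreasing order, and the groups within each level in the order $\pi$. Each of the $Ad$ terms is at most $\ell$, and their deficits sum to at most $s$. For every $\pi$, the pair $(a,g^*)$ is uniform over $Ad/2$ of these terms.

Let $\mathcal E$ consist of $\Pi$, $a$, $K$, $g^*$ and, for all $j$, the entries of $X_j$ that precede $(a,g^*)$ in this order. These are the entries above level $a$, and the entries of level $a$ in $K\setminus\{g^*\}$.

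Given $\mathcal E$, the variables $X_{j,a,g^*}$ for $j\in[k]$ are still independent. The revealed entries of one phase do not affect the conditional law of another. Hence, for every $j$,

$$H(X_{j,a,g^*}\mid\mathcal E)\ge\ell-\frac{2s}{Ad}\ge\ell-\frac\ell{400}.$$

A law on $\tau$ points with a point mass above $1/2$ has entropy at most $1+\ell/2\le3\ell/4$. So each $X_{j,a,g^*}$ has such a conditional law with probability at most $1/100$. By Markov's inequality, the hypothesis of Lemma 8 holds with probability at least $0.98$ over $\mathcal E$.

The input (8) is a function of $\mathcal E$, the pairs $(\xi_g,b_g)$ for $g\ne g^*$, and

$$Y_{g^*}=\sum_jX_{j,a,g^*}-\xi_{g^*}-b_{g^*}\tau^4 .$$

Given $\mathcal E$, those pairs are independent of $(Y_{g^*},b_{g^*})$. By Lemma 8, any decoder guesses $b_{g^*}$ with probability at most

$$\frac12+\frac12\Big(0.02+\frac4\tau\Big)<0.52.$$

This contradicts the bound $0.89$ obtained above. □

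## 5. EXTENSIONS, DISCUSSION AND OPEN PROBLEMS

### 5.1 Consequences

**The norm.** A $(1\pm\epsilon)$-estimate of $L_p(S)$ gives a $(1\pm3p\epsilon)$-estimate of $F_p$. Conversely, a $(1\pm p\epsilon/2)$-estimate of $F_p$ gives a $(1\pm\epsilon)$-estimate of $L_p(S)$. Theorems 2 and 3 thus determine the best possible value of the constant depending on $p$ that Theorem 4 of [Indyk 2006] leaves unspecified.

COROLLARY 1. *Let $16\le n\le W\le n^{O(1)}$, $2/\log n\le p\le2$, $\epsilon\le\epsilon_0/6$, $\delta\le1/3$, and $(p\epsilon)^{-2}\log(1/\delta)\le\sqrt n$. The one-pass space complexity of estimating $L_p(S)$ up to a factor $(1\pm\epsilon)$ with probability $1-\delta$ is*

$$\Theta\big(p^{-3}\epsilon^{-2}\log(1/\delta)\log n\big)\ \text{ bits.}$$

**Fixed exponents.** For fixed $p$, large enough $W$, $\epsilon\le\epsilon_0$ and $D\le n\le W$, the complexity of estimating $F_p$ is $\Theta(D\log(2W/D))$, with constants depending on $p$. The only case not covered directly is $\log(2W/D)<1/p$. There we relax $\epsilon$ and $\delta$ until equality holds. This decreases $D$ by a factor of at most $2^{1/p}$, and Theorem 3 then applies.

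**Large universes.** If $n>W$, the touched indices can first be hashed into a range of size $W^{O(1)}$. With large constant probability there are no collisions, and the hash function takes $O(\log W+\log\log n)$ bits [Fredman et al. 1984; Kane et al. 2010a].

In Theorem 1 we always have $n'\le W$. So for fixed $p$, constant $\delta$, and $m$ updates of magnitude at most $M$, it gives

$$O\big(\epsilon^{-2}\log(2+\epsilon^2mM)+\log\log n\big)\ \text{ bits.}$$

This meets the term $\epsilon^{-2}\log(\epsilon^2mM)$ in the lower bound of [Kane et al. 2010a].

### 5.2 Open problems

We have not determined the complexity for $p<1/\log(2W/D)$. Theorem 2 still holds there, but it cannot stay tight, because $F_p$ tends to $F_0$ as $p\to0$. It would be interesting to know how the cost falls to that of $F_0$.

The algorithm of Theorem 2 is non-linear, and it decodes sparse vectors by exhaustive search. Independent repetition of Theorem 1 gives an efficient linear sketch of size $O(B)$ whenever $\log(1/\delta)=O(\sqrt{\epsilon^2n})$. We do not know whether an efficient linear sketch of that size exists for every $\delta$.
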